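# CATEGORY AND MEASURE RESULTS ON THE COSTS AT WHICH A SEPARABLE SUM HAS NO CONSTRAINED MAXIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(q)=\sum_x e(x,q(x))$ and $C(q)=\sum_x c(x,q(x))$, where $x$ ranges over countably many atoms and $q(x)$ is chosen from a compact metric space $Y(x)$ of alternatives. Each $e(x,\cdot)$ is upper semicontinuous, and the $k$-vector costs $c(x,\cdot)$ are continuous with summable bounds. Wagner and Stone showed that when $E$ is unbounded above, there can be a cost $w$ at which $E$ has no maximum subject to $C(q)=w$. We ask how many such costs there can be. If each $Y(x)$ is countable, they form a meager subset of $k$-space. Conversely, every bounded meager set consists of such costs for some problem with finite $Y(x)$ and $e\geq0$. If $e\geq 0$ and each atom has at most two alternatives, they fill at most half of the range of $C$ in Lebesgue measure. The main result is that with three alternatives and $e\geq0$ they can fill almost all of a range containing the unit cube, although the supremum is finite at almost every cost. An example shows that meagerness can fail for uncountable $Y(x)$.

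**1. Introduction.** We consider the maximization of a separable "effectiveness" $E$ when a separable, bounded, $k$-vector-valued "cost" $C$ must equal a given $w$. Wagner and Stone [11, Theorem 6.13 (iii)] proved, under Borel and upper closure conditions, that a maximum exists at every attainable cost if the underlying measure is nonatomic or $E$ is bounded above. The maximum is allowed to be $\infty$. Their paper ends with the remaining case, in which there are atoms and $E$ is unbounded. There they give an example, with three alternatives at each atom, in which existence fails at the cost $1$. They also observe that if $E$ takes the value $\infty$, then the costs at which it does so are dense in the range of $C$ [11, Remark 6.14].

Call an attainable cost *exceptional* if no maximum exists at it. Our question is whether the exceptional cost in that example is an accident. Does a purely atomic problem have an optimal function at a typical cost?

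The answer depends on the meaning of "typical" and on the number of alternatives. Section 5 contains the main result, Theorem 5.3. It gives a problem with at most three alternatives at each atom and $0\leq e\leq1$, in which the range of $C$ contains the unit cube and almost every attainable cost is exceptional. At almost every cost the supremum is finite, so the failure is not caused by a convention on infinite sums. For $e\geq0$, three is the least number for which this can happen. With two alternatives, Theorem 4.1 confines the exceptional costs to half of the range, and to a null set if $k=1$ and the range is an interval. Whether two alternatives and $e\geq0$ always give a null set is left open.

Section 3 treats category, where the answer is affirmative. If each atom has countably many alternatives, the exceptional costs form a meager set (Theorem 3.1). No smaller class of bounded sets will serve, even for finitely many alternatives (Theorem 3.2). Remark 3.4 shows that countability is needed.

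The closest earlier result known to us is the remark in [11] just described. Our constructions take from it the idea of a reward which improves the longer it is postponed. The existence theory in [11] builds on Blackwell [2] and Olech [7]. Later closure and existence theorems, for example those of Balder [1] and Sagara [10], use uniform integrability or a one-sided integrable bound, which is what is lacking here. Generic existence in other settings is surveyed by Ioffe and Lucchetti [4]. Marchwicki [6] studies the measure and category of the subsums of a series which have *some* representation in a given ideal of index sets, whereas existence of a maximum depends on *all* representations of a cost. The proof of Theorem 3.1 follows the pattern of the Banach–Mazur game [8]. Section 5 uses two known facts on parking functions, which are credited there.

**2. Preliminaries.** We keep the notation of [11] where possible. Thus $\omega$ is the set of positive integers, $\mathscr E_k$ is Euclidean $k$-space, and **rng** and **int** denote range and interior. For sets in $\mathscr E_k$, the signs $+$ and $-$ denote vector sum and difference. Lebesgue outer measure is denoted by $\mathscr L$. A set is *meager* if it is a countable union of sets which are nowhere dense in $\mathscr E_k$. Finite sets are regarded as countable.

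A *problem* consists of a countably infinite set $X$ of *atoms* and, for each $x\in X$, a nonempty compact metric space $Y(x)$ of *alternatives*, a continuous function $c(x,\cdot):Y(x)\to\mathscr E_k$, and an upper semicontinuous function $e(x,\cdot):Y(x)\to\mathscr E_1$, such that
$$\sum_{x\in X}\max|c(x,\cdot)|<\infty. \tag{2.1}$$
With counting measure on $X$, a problem satisfies the standing hypotheses of [11, Theorem 6.13]; see [11, Remark 6.4]. Other weights on the atoms can be absorbed into $c$ and $e$.

Let $\Psi=\prod_xY(x)$, a compact metrizable space. By (2.1), $C(q)=\sum_xc(x,q(x))$ is continuous on $\Psi$. Let $e^+$ and $e^-$ be the positive and negative parts of $e$. Let $\Phi$ consist of those $q\in\Psi$ for which at least one of $\sum_xe^+(x,q(x))$ and $\sum_xe^-(x,q(x))$ is finite, and put $E(q)=\sum_xe(x,q(x))$ for $q\in\Phi$. If $e\geq0$, then $\Phi=\Psi$. We write $\mathbf{rng}\,C=C(\Phi)$ and define
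$$v(w)=\sup\{E(q):q\in\Phi,\ C(q)=w\}\quad\text{for }w\in\mathbf{rng}\,C,$$
$$\mathscr B=\{w\in\mathbf{rng}\,C:\text{this supremum is not attained}\},$$
$$\mathscr G=\{C(q):q\in\Phi,\ E(q)=\infty\}.$$
We call $\mathscr B$ the *exceptional set*. It is disjoint from $\mathscr G$, and $v>-\infty$ on $\mathscr B$. Finally, let $\bar e(x)=\max e^+(x,\cdot)$.

The following is the bounded case of [11, Theorem 6.13 (iii)] in the present setting.

LEMMA 2.1. *If $\sum_x\bar e(x)<\infty$, then $\mathscr B=\varnothing$.*

*Proof.* Here $\Phi=\Psi$. The function $\sum_x\bar e(x)-E$ is a sum of nonnegative lower semicontinuous functions, so $E$ is upper semicontinuous. Each set $C^{-1}(w)$ is compact.

**3. Category of the exceptional set.** We first prove generic existence, and then show that its conclusion cannot be improved.

THEOREM 3.1. *Suppose $Y(x)$ is countable for $x\in X$. Then $\mathscr B$ is meager. If also $\sum_x\bar e(x)=\infty$, then $\{w\in\mathbf{rng}\,C:v(w)>-\infty\}\setminus\mathscr G$ is meager.*

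*Proof.* By Lemma 2.1, it suffices to prove the second assertion. Take $X=\omega$. For a finite sequence $p\in Y(1)\times\cdots\times Y(n)$ and $\varepsilon>0$, let
$$R(p,\varepsilon)=\Big\{C(q):q\in\Psi\text{ extends }p\text{ and }\sum_{x>n}e^-(x,q(x))\leq\varepsilon\Big\}.$$
This set is compact, since each $e^-(x,\cdot)$ is lower semicontinuous. The set where $v>-\infty$ is the union of the countably many sets $R(p,1)$. We therefore fix $p_0$ and show that $R(p_0,1)\setminus\mathscr G$ is meager. We may assume that $O_0=\mathbf{int}\,R(p_0,1)$ is nonempty.

Call $(O,p,\varepsilon)$ a *position* if $O$ is a nonempty open subset of $\mathscr E_k$ contained in $R(p,\varepsilon)$. Call a position $(O',p',\varepsilon/2)$ a *successor* of it if $O'\subset O$, $p'$ extends $p$, and
$$\sum e^-(x,p'(x))\leq\varepsilon,\qquad\sum e^+(x,p'(x))\geq1, \tag{3.1}$$
where both sums extend over the coordinates of $p'$ beyond those of $p$.

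We claim that every open ball in $O$ contains the set $O'$ of some successor. Let the ball have radius $2\rho$, let $W$ be the concentric open ball of radius $\rho$, and let $p$ have length $n$. By (2.1) and the divergence of $\sum\bar e(x)$, there is a finite set $D\subset\{x>n:\bar e(x)>0\}$ with
$$\sum_{x\in D}\bar e(x)\geq1,\qquad2\sum_{x\in D}\max|c(x,\cdot)|<\rho.$$
Consider the extensions $p''$ of $p$ which have length at least $\max D$ and satisfy the first inequality of (3.1). They are countable in number, and the compact sets $R(p'',\varepsilon/2)$ cover $R(p,\varepsilon)$. By Baire's theorem, one of these sets contains a nonempty open $O''\subset W$.

Obtain $p'$ from this $p''$ by substituting a maximizer of $e(x,\cdot)$ at each $x\in D$. Then (3.1) holds, and $R(p',\varepsilon/2)=R(p'',\varepsilon/2)+u$ for some $u$ with $|u|<\rho$. The set $O'=O''+u$ proves the claim.

By taking a maximal disjoint family, we assign to each position a family of successors whose open sets are disjoint and have union dense in $O$. Iterate this, beginning with $(O_0,p_0,1)$. The union $W_i$ of the open sets of the $i$th generation is open and dense in $O_0$.

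By disjointness, a point $w\in\bigcap_iW_i$ lies in the open sets of a sequence of positions $(O_i,p_i,2^{-i})$, each a successor of the last. The $p_i$ have increasing lengths and define a $q\in\Psi$. Since $w\in R(p_i,2^{-i})$ for every $i$, continuity gives $C(q)=w$. By (3.1), $q\in\Phi$ and $E(q)=\infty$. Thus $R(p_0,1)\setminus\mathscr G$ is covered by the boundary of $R(p_0,1)$ and the sets $O_0\setminus W_i$, all of which are nowhere dense. This completes the proof.

THEOREM 3.2. *If $B\subset\mathscr E_k$ is bounded and meager, then there is a problem with every $Y(x)$ finite, $e\geq0$, and $B\subset\mathscr B$.*

*Proof.* Choose closed nowhere dense sets $F_1\subset F_2\subset\cdots$ whose union contains $B$. Let $X=\omega$. We construct the sets $Y(n)$ together with closed balls $T_n$ of center $0$ and radius $r_n>0$, closed balls $U_n\subset T_n$ of positive radius, and open sets $V_n\supset U_n$. Begin with $U_0=T_0\supset B$ and $V_0=\mathscr E_k$.

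At stage $n$, let $S_{n-1}$ be the finite set of possible total costs of the atoms $1,\dots,n-1$, with $S_0=\{0\}$. Choose $r_n\leq r_{n-1}/2$ so that
$$U_{n-1}+4T_n\subset V_{n-1}. \tag{3.2}$$
Choose finite sets $O_n\subset T_{n-1}$ and $Q_n\subset U_{n-1}$ such that
$$T_{n-1}\subset O_n+T_n,\qquad U_{n-1}\subset Q_n+T_n.$$
Let $V_n$ be the complement of the closed nowhere dense set $F_n-S_{n-1}-(O_n\cup Q_n)$, and choose $U_n\subset V_n\cap T_n$. Lastly, choose a finite $P_n\subset U_{n-1}+T_n$ such that
$$U_{n-1}\subset P_n+U_n.$$
For this it suffices to subtract the center of $U_n$ from a fine enough net in $U_{n-1}$.

Let $Y(n)$ be the disjoint union of $O_n$, $P_n$ and $Q_n$. The cost of an alternative is the corresponding point of $\mathscr E_k$. Its effectiveness is $n$ on $Q_n$ and $0$ elsewhere. Costs at the atom $n$ have norm at most $r_{n-1}+r_n$. Hence (2.1) holds, and the total cost of the atoms beyond $n$ always lies in $3T_n$.

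Let $w\in B$ and $n\in\omega$. Subtract costs from $w$ one atom at a time. Use $P_x$ for $x<n$, keeping the remainder in $U_x$. Then use $Q_n$, and thereafter $O_x$, keeping the remainder in $T_x$. This gives a $q$ with $C(q)=w$ and $E(q)=n$. Hence $v(w)=\infty$.

Now let $q$ be any function with $C(q)=w$, and let $n$ be so large that $w\in F_n$. If $q(n+1)\in P_{n+1}\cup Q_{n+1}$, then by (3.2),
$$\sum_{x>n}c(x,q(x))\in U_n+4T_{n+1}\subset V_n.$$
By the definition of $V_n$, this forces $q(n)\in P_n$. So if $q(n)\notin P_n$ for one such $n$, then $q(x)\in O_x$ for all $x>n$. It follows that $E(q)<\infty$. Therefore $w\in\mathscr B$, which completes the proof.

COROLLARY 3.3. *A subset of $\mathscr E_k$ is contained in the exceptional set of some problem with finite sets $Y(x)$ if and only if it is bounded and meager. The same holds with "countable" in place of "finite."*

*Proof.* Apply Theorems 3.1 and 3.2, noting that $\mathbf{rng}\,C$ is bounded.

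*Remark* 3.4. The following example shows that Theorem 3.1 fails for uncountable $Y(x)$, even when each $e(x,\cdot)$ is continuous and nonnegative.

Let $k=1$ and $X=\omega$. Assign to each $i\in\omega$ a two-element set $\pi(i)\subset X$, so that each two-element set is assigned infinitely often. Let
$$D_x=\Big\{\sum_{i:\,x\in\pi(i)}a_i4^{-i}:a_i\in\{0,1,2,3\}\Big\}.$$
Let $Y(x)$ consist of $D_x$ and an isolated point $*$. Put $c(x,y)=y$ and $e(x,y)=0$ for $y\in D_x$, and put $c(x,*)=0$ and $e(x,*)=x$. The sum in (2.1) equals $2$.

Each base $4$ digit of a given $w\in[0,1]$ can be supplied by either of two atoms. Hence any one atom can be left free to choose $*$, and $v=\infty$ on $[0,1]$.

If two distinct atoms $x,x'$ choose $*$, however, then the fractional part of $4^{i-1}C(q)$ is at most $4^{i-1}\sum_{l>i}6\cdot4^{-l}=\tfrac12$ whenever $\pi(i)=\{x,x'\}$. For fixed $x,x'$, these conditions define a closed set, which is null by the density theorem. Thus $\mathscr G$ lies in a countable union of closed null sets. Consequently $[0,1]\setminus\mathscr B$ is both meager and null.

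**4. Measure of the exceptional set with two alternatives.** A meager set can have full measure in a cube, so Theorem 3.2 already gives failure almost everywhere in a cube. That construction puts no bound on the size of $Y(x)$. When every atom has only two alternatives, a symmetry limits the measure of $\mathscr B$.

THEOREM 4.1. *Suppose $e\geq0$ and each $Y(x)$ has at most two elements. Then:*

(i) $\mathscr L(\mathscr B)\leq\frac12\mathscr L(\mathbf{rng}\,C)$;

(ii) *if $k=1$ and $\mathbf{rng}\,C$ is an interval, then $\mathscr L(\mathscr B)=0$.*

*Proof.* By Lemma 2.1 we may assume $\sum\bar e(x)=\infty$. For $q\in\Psi$, let $q'$ make the other choice at each atom which has two alternatives. Then $\sigma=C(q)+C(q')$ does not depend on $q$, and $E(q)+E(q')=\infty$. Hence $\mathbf{rng}\,C=\mathscr G\cup(\sigma-\mathscr G)$. The set $\mathscr G$ is a continuous image of a Borel set, so it is Lebesgue measurable. Therefore
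$$\mathscr L(\mathscr G)\geq\tfrac12\mathscr L(\mathbf{rng}\,C), \tag{4.1}$$
which proves (i).

For (ii), we may assume that the interval is nondegenerate. List the atoms having two different costs so that the absolute differences satisfy $\delta_1\geq\delta_2\geq\cdots>0$. By Kakeya's theorem [5], the subsums of such a summable sequence fill an interval if and only if $\delta_n\leq\sum_{i>n}\delta_i$ for all $n$. This condition passes to tails. Hence deleting the first $n$ listed atoms leaves a problem whose range is a nondegenerate interval $T_n$, with length tending to $0$.

Inequality (4.1) applies to each of these problems. Every $w\in\mathbf{rng}\,C$ lies in some $u+T_n$, where $u$ is a total cost of the deleted atoms, and $\mathscr G$ fills at least half of this interval. Thus $\mathbf{rng}\,C\setminus\mathscr G$ has no point of density and is null. This completes the proof.

*Remark* 4.2. Under the hypothesis of Theorem 4.1, $\mathscr B$ need not be empty. To see this, we split the atoms of the example in [11, Remark 6.14]. For $j\in\omega$, offer one item of cost $4^{-j}$ and effectiveness $1-1/j$, and another of cost $4^{-j}-4^{-j-1}$ and effectiveness $0$. Let $\alpha_j,\beta_j\in\{0,1\}$ indicate whether these are taken, and put $\beta_0=1$.

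The total cost is $\frac14$ if and only if $\sum_j(\alpha_j+\beta_j-\beta_{j-1})4^{-j}=0$. The coefficients are integers of absolute value at most $2$, so all must vanish. Thus at most one $\alpha_j$ equals $1$, and any one may. Hence $v(\frac14)=1$ is not attained.

**5. Nonexistence almost everywhere with three alternatives.** We now prove the main result. The construction is first made with congruences in place of the cost constraint.

Most atoms are "workers," each of which can serve either of two "jobs" or leave. The jobs are arranged in levels. Lemma 5.1 shows that the workers of a level suffice for every demand, yet for a typical demand very few can be spared. A spared worker either earns a reward or does work at the next level, where the rate of reward is slightly better. Lemma 5.2 shows that, for most demands, the spare labor can be forwarded as far as desired without loss. No level is then the best one at which to use it. Theorem 5.3 encodes the congruences in the digits of one real cost.

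Part (i) of Lemma 5.1 is a form of Pollak's rotation argument for parking functions (see [3]). We also use the following known count (see [9], [12]). For $\alpha,L\in\omega$ and an integer $r\geq0$, the number of sequences of $r$ nonnegative integers whose $l$th smallest term is less than $\alpha+L(l-1)$ for every $l$ is
$$\alpha(\alpha+Lr)^{r-1}. \tag{5.1}$$

Let $n,L\in\omega$ with $n\geq2$, and put $M=Ln$. Let $[y]$ denote the least nonnegative residue of $y$ modulo $M$. Given residues $z=(z_1,\dots,z_n)$, let $\tau^*$ be the least $\tau\in\{0,\dots,M-1\}$ minimizing $\sum_a[z_a-\tau]$. Arrange the numbers $[z_a-\tau^*]$ as $d_1\leq\cdots\leq d_n$, breaking ties by index. The index $a$ which supplies $d_i$ is said to have *rank* $i$. Define the *surplus* of $z$ by
$$s=\sum_{i=1}^n\big(L(i-1)-d_i\big)=L\binom n2-\min_\tau\sum_a[z_a-\tau]. \tag{5.2}$$

LEMMA 5.1. (i) *For every $z$ and $i$, $d_i\leq L(i-1)$. In particular, $s\geq0$.*

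*If the $z_a$ are independent and uniformly distributed, then:*

(ii) *the mean of $s$ is at most $2Mn^{3/4}$, and $\Pr(s=0)\leq1/L$;*

(iii) *for $K\in\omega$, $\Pr(d_i<K(i-1)\text{ for some }i)\leq324K/L$.*

*Proof.* Increase $\tau^*$ by $d_i$, modulo $M$. Each residue decreases by $d_i$, except that at most $i-1$ of them also gain $M$. By minimality, $nd_i\leq M(i-1)$, which is (i).

Since $d_1=0$, the minimum in (5.2) is attained at $\tau=z_a$ for some $a$. Hence
$$s=\frac{n-1}2+\max_a\xi_a,\qquad\text{where }\xi_a=\sum_{a'\neq a}\Big(\frac{M-1}2-[z_{a'}-z_a]\Big).$$
For fixed $a$, the terms of $\xi_a$ are independent, have mean $0$, and are bounded by $M/2$. So $\xi_a^4$ has mean at most $3n^2(M/2)^4\leq n^2M^4$. It follows that $\max_a|\xi_a|$ has mean at most $(n\cdot n^2M^4)^{1/4}=Mn^{3/4}$. Since $n\leq M$, the first assertion of (ii) follows. If $s=0$, then every $d_i$ equals $L(i-1)$, so $z_1\equiv z_2\pmod L$. This has probability $1/L$.

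For (iii), put $\theta=K/L$. We may assume $\theta\leq\frac16$. Fix $i\geq2$, and count the possible vectors $([z_a-\tau^*])_a$ with $d_i<K(i-1)$.

The positions of $d_1,\dots,d_i$ form one of at most $n^i/i!$ sets. The position of $d_1=0$ can then be chosen in $i$ ways, and the other $i-1$ entries in at most $(Ki)^{i-1}$ ways. By (i) and by (5.1) with $\alpha=Li+1$, the number of choices for the remaining entries is at most
$$(Li+1)(M+1)^{n-i-1}\leq6Li\,M^{n-i-1},$$
where we have used $(1+1/M)^n\leq3$. Each vector comes from at most $M$ values of $z$. Since $i^i/i!\leq3^i$, we obtain
$$\Pr(d_i<K(i-1))\leq M^{1-n}\,\frac{n^i}{i!}\,i(Ki)^{i-1}\,6Li\,M^{n-i-1}=6i\,\frac{i^i}{i!}\,\theta^{i-1}\leq18i(3\theta)^{i-1}.$$
The sum over $i\geq2$ is at most $54\theta\sum_{i\geq2}i2^{2-i}=324\theta$. The event is empty for $i=1$, so the proof is complete.

For $j\in\omega$, put
$$n_j=2^{16j},\qquad K_j=2^{-j}n_{j+1},\qquad L_j=n_{j+1}+K_j,\qquad M_j=L_jn_j,\qquad A=2^{45}.$$
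For $m\in\omega$, *chain* $m$ has levels $j=m,m+1,\dots$. Level $j$ has $n_j$ *jobs* and the following atoms.

(a) There are $M_j-1$ *shifts*. A shift has two alternatives: it contributes $1$ to every job of level $j$, or it contributes nothing.

(b) For each unordered pair of distinct jobs of level $j$, there are $L_j$ *workers*. A worker has three alternatives: it contributes $1$ to the first job, it contributes $1$ to the second, or it *leaves*.

Of the $L_j$ workers of a pair, $K_j$ are *earners*. An earner which leaves contributes nothing and has effectiveness $(1-2^{-j})A^{-j}$. The other $n_{j+1}$ workers are *helpers*, one aimed at each job of level $j+1$. A helper which leaves contributes $A$ to the job at which it is aimed. Every alternative other than the leaving of an earner has effectiveness $0$.

Given a choice of alternatives for the chain, the *load* of a job is the sum of the contributions to it. Its *help* is the part of the load which comes from the preceding level. Let $t_j$ and $p_j$ be the numbers of earners and helpers, respectively, which leave at level $j$, and put $p_{m-1}=0$. The effectiveness of the choice is
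$$\sum_{j\geq m}(1-2^{-j})A^{-j}t_j. \tag{5.3}$$

A *demand* $z$ assigns a residue modulo $M_j$ to each job of level $j$, for every $j\geq m$. A choice *meets* $z$ at level $j$ if each load at that level has the assigned residue. It is a *solution* if it meets $z$ at every level.

Apply the definitions preceding Lemma 5.1 to the demand at level $j$, with $n=n_j$ and $L=L_j$. Denote the resulting quantities by $\tau_j^*$, $d^j_i$ and $s_j$, and let
$$S=\sum_{j\geq m}A^{-j}s_j.$$
We call $z$ *regular* if $0<S\leq1$ and $d_i^j\geq3K_j(i-1)$ for all $j\geq m$ and $1\leq i\leq n_j$.

LEMMA 5.2. *For chain $m$:*

(i) *every demand has a solution;*

(ii) *if $S<\infty$ and $j_0\geq m$, then effectiveness is bounded over the choices which meet $z$ at all levels $j\geq j_0$;*

(iii) *if $z$ is regular, then the supremum of effectiveness over solutions is $S$, and it is not attained;*

(iv) *if the residues of $z$ are independent and uniform, then the mean of $S$ is at most $2^{19-m}$, and $z$ fails to be regular with probability at most $2^{20-m}$.*

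*Proof.* When the jobs of a level have been ranked, we say that a worker *belongs* to the higher ranked of its two jobs. Then $L_j(i-1)$ workers belong to the job of rank $i$.

To prove (i), treat the levels in order. At level $j$, subtract from the demand the help already determined, and apply Lemma 5.1 (i) to the difference. Use $\tau^*$ shifts. Let the job of rank $i$ employ $d_i$ of the workers belonging to it, and let the rest leave.

Next, suppose a choice meets $z$ at level $j$ and uses $\tau$ shifts there. The load of a job $a$, less $\tau$, is nonnegative and congruent to $z_a-\tau$. It is therefore at least $[z_a-\tau]$. Summing over $a$ and using (5.2), we get
$$L_j\binom{n_j}2-t_j-p_j+Ap_{j-1}\geq L_j\binom{n_j}2-s_j,$$
that is, $t_j+p_j\leq s_j+Ap_{j-1}$. If the choice meets $z$ at the levels $j_0,\dots,J$, it follows that
$$\sum_{j=j_0}^JA^{-j}t_j+A^{-J}p_J\leq A^{1-j_0}p_{j_0-1}+\sum_{j=j_0}^JA^{-j}s_j. \tag{5.4}$$
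Only finitely many atoms precede level $j_0$, so (ii) follows.

Let $z$ be regular. By (5.4) with $j_0=m$, every solution has $\sum_jA^{-j}t_j\leq S$. Since $0<S<\infty$ and each factor $1-2^{-j}$ in (5.3) is less than $1$, every solution has effectiveness less than $S$.

To finish (iii), we fix $J>m$ and construct a solution of effectiveness at least $(1-2^{-J})S$. At every level $j$ we use $\tau_j^*$ shifts and the ranking determined by $z$ itself. Call a job of level $j+1$ *high* if its rank exceeds $K_j$. The number of these jobs is
$$n_{j+1}-K_j=L_j-2K_j\geq n_{j+1}/2.$$
We proceed by induction on $j$, maintaining the condition that the help $h_i$ of the job of rank $i$ at level $j$ satisfies
$$h_i\leq K_j(i-1). \tag{5.5}$$
At level $m$ there is no help, so (5.5) holds.

Assume (5.5) at level $j$, and put $\sigma_i=L_j(i-1)-d_i^j\geq0$. The demand at this level is met if the job of rank $i$ employs $d_i^j-h_i$ of the workers belonging to it, and the other $\sigma_i+h_i$ leave. By regularity and (5.5),
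$$\sigma_i+h_i\leq(L_j-2K_j)(i-1). \tag{5.6}$$
If $j<J$, let all of those which leave be helpers. If $j\geq J$, let $h_i$ of them be earners and $\sigma_i$ be helpers. There are enough earners by (5.5).

We select the helpers as follows. List the high jobs of level $j+1$ cyclically. The jobs of level $j$ take turns, each taking as many consecutive entries from this list as it has helpers to release, and releasing helpers aimed at those entries. By (5.6), the job of rank $i$ takes no entry more than $i-1$ times. This is the number of helpers belonging to it which are aimed at that entry, so the selection is possible.

Now $z$ is met through level $j$, so (5.4) and $S\leq1$ give $p_j\leq A^j$. Since $A^j\geq n_{j+1}$, the help of each high job of level $j+1$ is at most
$$A\Big(\frac{2A^j}{n_{j+1}}+1\Big)\leq\frac{3A^{j+1}}{n_{j+1}}=3\cdot2^{29j+29}\leq2^{30j+47}=K_{j+1}K_j.$$
The rank $i$ of such a job satisfies $i-1\geq K_j$, and the other jobs receive no help. Thus (5.5) holds at level $j+1$, completing the induction.

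In the resulting solution, $t_j=0$ and $p_j=s_j+Ap_{j-1}$ for $j<J$. For $j\geq J$, we have $t_j=Ap_{j-1}$ and $p_j=s_j$. Hence
$$\sum_{j\geq J}A^{-j}t_j=A^{1-J}p_{J-1}+\sum_{j\geq J}A^{-j}s_j=S.$$
By (5.3) the effectiveness is at least $(1-2^{-J})S$, which proves (iii).

For (iv), note that $M_j\leq2^{32j+17}$. By Lemma 5.1 (ii), the mean of $A^{-j}s_j$ is at most $2^{18-j}$. So the mean of $S$ is at most $2^{19-m}$, and hence $\Pr(S>1)\leq2^{19-m}$. Also $\Pr(S=0)\leq\inf_j1/L_j=0$. By Lemma 5.1 (iii) with $K=3K_j$, the remaining condition for regularity fails with probability at most $\sum_{j\geq m}972\cdot2^{-j}\leq2^{11-m}$. Adding these bounds completes the proof.

THEOREM 5.3. *For each $k\in\omega$, there is a problem with $0\leq e\leq1$ and at most three elements in each $Y(x)$, such that:*

(i) $[0,1]^k\subset\mathbf{rng}\,C$;

(ii) *for almost every $w\in\mathbf{rng}\,C$, $v(w)$ is finite and $w\in\mathscr B$.*

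*Proof.* It suffices to treat $k=1$. For each further coordinate, one adjoins atoms of effectiveness $0$ with costs $0$ and $2^{-i}$ in that coordinate, $i\in\omega$.

Take one chain $m$ for each $m\in\omega$, with no jobs or atoms in common. Enumerate the jobs of all the chains as $l=1,2,\dots$. Let $N_l$ be the modulus of job $l$. Only finitely many atoms can contribute to job $l$. Let $H_l$ be a positive multiple of $N_l$ which is at least the sum of their largest contributions to it. Put
$$b_l=2^{l+2}H_l,\qquad\rho_0=1,\qquad\rho_l=\rho_{l-1}/b_l.$$

For each $l$, adjoin atoms called *fillers*, each with two alternatives of effectiveness $0$. Of these, $b_l/N_l$ contribute either $0$ or $N_l$ to job $l$, and $H_l/N_l$ contribute either $0$ or $-N_l$. Together they can contribute any multiple of $N_l$ in $[-H_l,b_l]$. We continue to use "load" for the contribution of the chain atoms alone, which lies in $[0,H_l]$.

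Let $X$ consist of all the chain atoms and fillers. The cost of an alternative is the sum over $l$ of $\rho_l$ times its contribution to job $l$. The sum in (2.1) is at most $\sum_l(b_l+2H_l)\rho_l\leq2\sum_l\rho_{l-1}<\infty$. For $q\in\Psi$, let $u_l$ be the load of job $l$ plus the contribution of its fillers. Then $u_l$ is congruent to the load modulo $N_l$, and
$$C(q)=\sum_lu_l\rho_l,\qquad-H_l\leq u_l\leq b_l+H_l. \tag{5.7}$$

Expand a real number $w$ as $w=w_0+\sum_{l\geq1}w_l\rho_l$, where $w_0$ is its integer part and the $w_l$ are integers with $0\leq w_l<b_l$. The residues of the $w_l$ modulo $N_l$ define a demand for each chain. Whenever the load of job $l$ is congruent to $w_l$, their difference is a multiple of $N_l$ which the fillers can supply, so we can arrange that $u_l=w_l$. By Lemma 5.2 (i), therefore, $[0,1)\subset\mathbf{rng}\,C$. The range is compact, so (i) holds.

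Let $w$ be uniformly distributed between two consecutive integers. The digits $w_l$ are then independent and uniform. Since $N_l$ divides $b_l$, so are their residues. Write $S_m$ for the quantity $S$ of chain $m$. Almost surely:

(a) $\sum_mS_m<\infty$;

(b) the demand for chain $m$ is regular for all large $m$;

(c) there is an $l_0$ such that $H_l+2\leq w_l\leq b_l-H_l-2$ for $l>l_0$.

Indeed, (a) follows from the bound on the mean in Lemma 5.2 (iv). Statements (b) and (c) follow from the Borel–Cantelli lemma, the probabilities of failure being at most $2^{20-m}$ and $(2H_l+3)/b_l<2^{1-l}$. Thus (a), (b) and (c) hold for almost every real $w$. Fix such a $w$ in $\mathbf{rng}\,C$.

Suppose $C(q)=w$. We claim that $u_l=w_l$ for $l>l_0$. For $l\geq l_0$, the number
$$\kappa_l=\rho_l^{-1}\sum_{r>l}(u_r-w_r)\rho_r=\rho_l^{-1}\Big(w_0+\sum_{r=1}^l(w_r-u_r)\rho_r\Big)$$
is an integer, by the second expression. By (5.7) and (c), $|u_r-w_r|\leq b_r-2$ for $r>l_0$. So the first expression gives
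$$|\kappa_l|<\rho_l^{-1}\sum_{r>l}(b_r-1)\rho_r=1.$$
Hence $\kappa_l=0$ for every $l\geq l_0$, which proves the claim.

Choose $m_0$ so that each chain $m\geq m_0$ has regular demand and contains none of the jobs $1,\dots,l_0$. By the claim, every $q$ with $C(q)=w$ restricts to a solution on each of these chains. By Lemma 5.2 (iii) and (a), their total effectiveness is at most $\sum_mS_m<\infty$. On each of the finitely many other chains, $q$ meets the demand at all levels beyond one which does not depend on $q$. By Lemma 5.2 (ii), their effectiveness is also bounded independently of $q$. Thus $v(w)<\infty$.

Finally, given any $q$ with $C(q)=w$, Lemma 5.2 (iii) provides a solution on chain $m_0$ which is strictly more effective than the restriction of $q$. Substitute it, and reset the fillers of the jobs of that chain so that again $u_l=w_l$. No $u_l$ has changed, so the cost is still $w$. Since $E(q)$ was finite, the total effectiveness has strictly increased. Hence $w\in\mathscr B$, which completes the proof.

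*Remark* 5.4. In the problem of Theorem 5.3, category and measure give opposite answers. Lemma 2.1 shows that $\sum\bar e(x)=\infty$. By Theorem 3.1, at every cost in the unit cube outside a meager set, the supremum is infinite and is attained. At every cost in the cube outside a null set, it is finite and is not attained.

*Remark* 5.5. For $e\geq0$ and $\mathscr L(\mathbf{rng}\,C)>0$, Theorems 4.1 and 5.3 show that existence can fail at almost every cost with three alternatives and cannot with two. We do not know whether the constant $\frac12$ in Theorem 4.1 (i) can be lowered, or replaced by $0$. The construction above does not decide this, since it needs both the choice between two jobs and the option of leaving.

## REFERENCES

[1] E. J. BALDER, *A unifying note on Fatou's lemma in several dimensions*, Math. Oper. Res., 9 (1984), pp. 267–275.

[2] D. BLACKWELL, *The range of certain vector integrals*, Proc. Amer. Math. Soc., 2 (1951), pp. 390–395.

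[3] D. FOATA AND J. RIORDAN, *Mappings of acyclic and parking functions*, Aequationes Math., 10 (1974), pp. 10–22.

[4] A. IOFFE AND R. E. LUCCHETTI, *Generic well-posedness in minimization problems*, Abstr. Appl. Anal., 2005, no. 4.

[5] S. KAKEYA, *On the partial sums of an infinite series*, Tôhoku Sci. Rep., 3 (1914), pp. 159–164.

[6] J. MARCHWICKI, *Achievement sets and sum ranges with ideal supports*, arXiv:1712.01706, 2017.

[7] C. OLECH, *Integrals of set valued functions and linear optimal control problems*, Fourth Congress of the International Federation of Automatic Control, Warsaw, 1969, pp. 22–35.

[8] J. C. OXTOBY, *Measure and Category*, Springer-Verlag, New York, 1971.

[9] J. PITMAN AND R. P. STANLEY, *A polytope related to empirical distributions, plane trees, parking functions, and the associahedron*, Discrete Comput. Geom., 27 (2002), pp. 603–634.

[10] N. SAGARA, *Relaxation and purification for nonconvex variational problems in dual Banach spaces: The minimization principle in saturated measure spaces*, arXiv:1604.02514, 2016.

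[11] D. H. WAGNER AND L. D. STONE, *Necessity and existence results on constrained optimization of separable functionals by a multiplier rule*, SIAM J. Control, 12 (1974), no. 3.

[12] C. H. YAN, *Generalized parking functions, tree inversions, and multicolored graphs*, Adv. in Appl. Math., 27 (2001), pp. 641–670.
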